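# Optimal Coverage Accuracy for Diffusions with Unknown Drift Sampled at High Frequency Over a Fixed Time Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

A scalar diffusion is observed at $n$ equidistant times in a fixed interval. The diffusion coefficient is smooth, positive and known up to a real parameter, while the drift is unknown. The studentised efficient estimator is asymptotically standard normal, but its leading error term can depend on the drift, which cannot be estimated consistently. We determine the best polynomial order of the normal approximation among all statistics that are asymptotically equivalent to it. Over sufficiently large Hölder classes of drifts with exponent $\beta\ge0$, subject to growth conditions, this order is $n^{-2\beta-3/2}$. At each fixed parameter value, one statistic attains it up to a factor $n^{\eta}$ for every $\eta>0$, simultaneously for all $\beta$. The statistic is randomised only on an event of vanishing probability. The lower bound extends to all tests that remain correlated with the score. In particular, the optimal order is $n^{-3/2}$ for merely measurable drifts, and no efficient pivot is exact, even over smooth drifts.

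## 1 Introduction

When a diffusion model is fitted to densely sampled data, the estimate is normally accompanied by a confidence set. It is well understood how small such a set can be. Much less is known about how closely it can keep its nominal level without losing efficiency.

We study this question for the equation
$$
dX_t=a(X_t)\,dt+b(X_t;\theta)\,dW_t,\qquad X_0=x_0, \tag{1.1}
$$
observed at times $i/n$, $i=0,\dots,n$. Both $X_t$ and $\theta$ are real, and the function $a$ is unknown. Dohnal (1987) and Gobet (2001) proved local asymptotic mixed normality with random information
$$
\mathcal I(\theta)=2\int_0^1\Big(\frac{\partial_\theta b(X_t;\theta)}{b(X_t;\theta)}\Big)^2dt,
$$
and Genon-Catalot and Jacod (1993) found an efficient contrast function. Jakobsen and Sørensen (2017) gave conditions for efficiency of approximate martingale estimating functions, and showed that the studentised estimators have a standard normal limit. They point out that the drift is not required for this. Their simulations show, however, that the quality of the normal approximation varies with both the estimating function and the drift.

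The usual remedy is to estimate the terms of an Edgeworth expansion, directly or by a bootstrap. For smooth coefficients, second order expansions with mixed normal limits were obtained by Yoshida (2013) and Podolskij and Yoshida (2016). Their terms are expectations under the true law. They therefore involve the drift, and on a fixed time interval the drift cannot be estimated consistently. For realised volatility, Gonçalves and Meddahi (2009) prove first order validity of the bootstrap with drift and leverage, but derive refinements in a model that excludes both; see also Hounyo and Veliyev (2016). Uniform bounds on coverage error have been studied for independent observations by Hall and Jing (1995) and Calonico et al. (2022). We know of no earlier lower bound for (1.1).

This paper finds the exact exponent of the attainable accuracy. If the drift ranges over a large Hölder class of order $\beta\ge0$, the smallest Kolmogorov distance between an efficient pivot and the standard normal law is
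$$
n^{-2\beta-3/2+o(1)}. \tag{1.2}
$$
One pivot attains (1.2) for every $\beta$, and it does so conditionally on a fine subsample of the data. The usual pivot has an error of order at least $n^{-1/2}$ already for constant coefficients.

The upper bound rests on the fact that a correction need not be estimated consistently. It is enough that its estimator is small and nearly unbiased. Conditioning on a subsample turns the data into independent bridges. A small fraction of these bridges gives nearly unbiased estimators of the conditional cumulants, and resolves the drift down to a spatial scale close to $1/n$. This is much finer than the size $n^{-1/2}$ of an increment.

The lower bound comes from the same scale. An oscillation of the drift with wavelength $1/n$ imitates a change of order $n^{-2\beta-2}$ in the diffusion coefficient. Multiplication by $\sqrt n$ gives (1.2).

Several ingredients have known origins. Centring increments within blocks is used by Mykland and Zhang (2009). Successive correction of a critical value goes back to Welch (1947). The invariance of bridges under $h$-transforms is discussed by Fitzsimmons (1998). Our multilinear estimators adapt ideas of Bickel and Ritov (1988) and Robins et al. (2008). The lower bound combines random signs, as in Birgé and Massart (1995), with the slowing of diffusion in an oscillating potential (Lifson and Jackson, 1962).

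Section 2 contains notation and assumptions. The main theorem and the construction of the pivot are in Section 3, and Section 4 gives examples. In Section 5 the theorem is deduced from four lemmas, which are then proved. Appendix A supplies the results on bridges used in those proofs.

## 2 Preliminaries

### 2.1 Model and Observations

The state space of (1.1) is $\mathbb R$. Throughout, $\theta$ is fixed. It is the true value and also the value being tested, so statistics may depend on it. They may not depend on $a$. We allow an auxiliary standard normal variable $Z_0$, independent of $X$, and write $\mathbb P_a$ for the joint law of $X$ and $Z_0$.

The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_t$ is the $\mathcal N(0,t)$ density. The letter $C$ denotes positive constants that do not depend on $n$.

### 2.2 Assumptions

**Assumption 2.1.**

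(i) The function $b(\cdot\,;\theta)$ is positive, Lipschitz and infinitely differentiable, with derivatives of polynomial growth.

(ii) The function $\partial_\theta b(\cdot\,;\theta)/b(\cdot\,;\theta)$ is continuous and of polynomial growth.

(iii) $\mathcal I(\theta)>0$ almost surely.

For $\beta>0$, put $p=\lceil\beta\rceil-1$. Let $\|a\|_{\beta,r}$ be the sum of the supremum norms of $a,\dots,a^{(p)}$ and the $(\beta-p)$-Hölder seminorm of $a^{(p)}$, all taken on $[-r,r]$. Let $\|a\|_{0,r}$ be the supremum norm on $[-r,r]$.

**Definition 2.2.** The class $\mathcal A(\beta,R)$ consists of the measurable functions $a$ such that $|a(x)|\le R(1+|x|)$ for all $x$ and $\|a\|_{\beta,r}\le Rr^R$ for all $r\ge1$.

Note that $\mathcal A(\beta,R)\subseteq\mathcal A(\beta',3R)$ when $\beta'\le\beta$. For these drifts, (1.1) has a unique weak solution, which does not explode. By Girsanov's theorem and localisation, the laws $\mathbb P_a$ are equivalent. Hence neither Assumption 2.1(iii) nor convergence in probability depends on the choice of $a$.

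### 2.3 Change of Scale

Let $F(x)=\int_{x_0}^xdu/b(u;\theta)$ and $Y=F(X)$. Then
$$
dY_t=\mu(Y_t)\,dt+dW_t,\qquad \mu=(a/b-b'/2)\circ F^{-1}.
$$
For $a_*=bb'/2$, the process $Y$ is a Wiener process. We write $\mathbb P_*$ for the corresponding law, and choose $R_0(\beta)$ such that $a_*\in\mathcal A(\beta,R_0(\beta))$.

If $\mu$ is continuously differentiable, Girsanov's theorem and Itô's formula show that a bridge of $Y$ has a density, with respect to the Brownian bridge, proportional to
$$
\exp\Big(-\int V(Y_t)\,dt\Big),\qquad V=\tfrac12(\mu^2+\mu'). \tag{2.1}
$$

We mostly use units in which the sampling interval is one:
$$
N=\sqrt n,\qquad y_t=NY_{t/n},\qquad \xi_i=y_i-y_{i-1}.
$$
The process $y$ has unit diffusion coefficient and drift $\mu_N(y)=N^{-1}\mu(y/N)$.

### 2.4 Efficient Pivots

Define
$$
S_n=\frac{\sum_{i=1}^n\bar g_i}{(\sum_{i=1}^n\bar g_i^2)^{1/2}},\qquad
\bar g_i=\frac{\partial_\theta b^2}{b^4}\Big((X_{i/n}-X_{(i-1)/n})^2-\frac{b^2}{n}\Big),
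$$
where the coefficients are evaluated at $(X_{(i-1)/n};\theta)$ and $0/0=0$. Under the assumptions of Jakobsen and Sørensen (2017), their studentised estimator based on this efficient estimating function equals $S_n+o_{\mathbb P}(1)$.

**Definition 2.3.** An *efficient pivot* is a sequence of measurable functions $T_n$ of the observations and $Z_0$ such that $T_n-S_n\to0$ in probability.

Put $c=(\partial_\theta b/b)\circ F^{-1}$, and let
$$
A_n(v)=\frac1{\sqrt{2n}}\sum_{i=1}^nv(y_{i-1}/N)(\xi_i^2-1),\qquad A_n=A_n(c),\qquad \mathcal B=\int_0^1c^2(Y_t)\,dt .
$$
Thus $\sqrt2A_n$ is the leading term of the normalised score. On compact sets, Taylor's formula gives
$$
n(X_{i/n}-X_{(i-1)/n})^2/b^2=\xi_i^2+b'\xi_i^3/N+O(\xi_i^4/n).
$$
Under $\mathbb P_*$ the cubic terms are martingale differences. Together with the stable central limit theorem (Jacod and Shiryaev, 2003, Theorem IX.7.28), this yields
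$$
S_n=A_n/\sqrt{\mathcal B}+o_{\mathbb P}(1),\qquad (A_n,\mathcal B)\xrightarrow{\ \mathcal D\ }(\sqrt{\mathcal B}\,Z_0,\mathcal B). \tag{2.2}
$$
Moreover, $\mathbb E_*\sup_{t\le1}c^2(Y_t)<\infty$, so $A_n$ is bounded in $L^2(\mathbb P_*)$.

## 3 Main Results

### 3.1 Main Theorem

**Theorem 3.1.** *Let Assumption 2.1 hold.*

*(i) There is an efficient pivot $(T_n)$ such that, for all $\beta\ge0$, $R>0$ and $\eta>0$,*
$$
\sup_{a\in\mathcal A(\beta,R)}\ \sup_{t\in\mathbb R}\big|\mathbb P_a(T_n\le t)-\Phi(t)\big|=O\big(n^{-2\beta-3/2+\eta}\big).
$$
*The bound also holds conditionally on the observations on a deterministic subgrid with mesh tending to zero, uniformly in their values. The variable $Z_0$ is used only on an event whose probability tends to zero for each $a$.*

*(ii) Let $\beta\ge0$ and $R>R_0(\beta)$. For every efficient pivot and every $t\in\mathbb R$,*
$$
\liminf_{n\to\infty}\ n^{2\beta+3/2}\sup_{a\in\mathcal A(\beta,R)}\big|\mathbb P_a(T_n\le t)-\Phi(t)\big|>0.
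$$

*(iii) For the same $\beta$ and $R$, let $\phi_n\in[0,1]$ be any tests with $\liminf_n|\mathbb E_*(\phi_nA_n)|>0$. Then*
$$
\liminf_{n\to\infty}\ n^{2\beta+3/2}\sup_{a\in\mathcal A(\beta,R)\cap C^\infty}\big|\mathbb E_a\phi_n-\mathbb E_*\phi_n\big|>0.
$$

The condition in (iii) expresses that the test responds to first order to local changes of $\theta$. It does not require efficiency.

**Corollary 3.2.** *Let Assumption 2.1 hold. If $a$ is smooth and of linear growth, with derivatives of polynomial growth, then the error of the pivot in Theorem 3.1(i) is $O(n^{-p})$ for every $p$. On the other hand, for any efficient pivot and all large $n$, the law of $T_n$ is not the same for all smooth drifts of linear growth.*

The first assertion follows from (i). The second follows from (iii) with $\phi_n=\mathbf 1\{T_n\le0\}$; see the end of Section 5.1.

**Remark 3.3.** If Assumption 2.1 holds for each $\theta$, the theorem gives the order of the coverage error of the confidence sets $\{\theta:T_n(\theta)\le t\}$ at each true value. The upper bound also applies to $\{\theta:|T_n(\theta)|\le t\}$. The lower bound concerns each tail separately, so it does not exclude cancellation between two tails. We do not claim that these sets are intervals.

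### 3.2 Construction of the Pivot

We construct a statistic $T_{n,k}$ for each integer $k\ge2$, and later let $k$ increase slowly with $n$. Put
$$
\delta=\frac1{\lceil N^{1/(30k^2)}\rceil},\qquad H=\delta^{-2},\qquad L=\lceil\log^2N\rceil,\qquad \nu=\frac1\delta\Big\lceil\frac{N\delta^2}{\log N}\Big\rceil ,
$$
and define the constants $D=4k+8$, $J=120k^2D$ and $G=DJ^2$.

*Blocks.* Divide the increments of $y$ into $n'=\lfloor n/(k+2)\rfloor$ cycles. Each cycle consists of a *main block* of $k$ increments followed by a *probe* of two increments. The probes are divided into $G$ groups according to their cycle number modulo $G$. The endpoints of all blocks form the *skeleton*. Given the skeleton, the blocks are independent bridges.

Let main block $j$ have initial point $x_j$ and total displacement $d_j$. Put $Q_j=\sum(\xi_i-d_j/k)^2$, where the sum is over the block. Under $\mathbb P_*$, the $Q_j$ are independent $\chi^2_{k-1}$ variables, independent of the skeleton. Let $Z_j$ be $\min(Q_j,k^2)$, standardised to have mean zero and variance one under $\mathbb P_*$.

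*Selection of probes.* A *strip* is an interval $I=[x_I,x_I+H)\subseteq[-kN,kN]$ with $x_I\in H\mathbb Z$. Its *core* is $[x_I+L^2,x_I+H-L^2)$. The strip is *admissible* if, for every group and every interval $[i\delta,(i+1)\delta)\subseteq I$, at least $\delta\nu$ probes of that group start in the interval and have displacement in $[0,\delta)$. In an admissible strip, retain the first $\delta\nu$ such probes for each group and interval.

*Selection of main blocks.* Divide the product of the core and $[-k,k)$ into squares $\mathcal C$ of side $\delta$, and put $|\mathcal C|=\iint_{\mathcal C}\varphi_k(u)\,dx\,du$. For an admissible strip, let $\rho_I$ be the largest number in $[0,kN]$ such that every square contains at least $\rho_I|\mathcal C|$ of the points $(x_j,d_j)$. Select the first $\lfloor\rho_I|\mathcal C|\rfloor$ blocks in each square. Put $c_j=c(x_I/N)$ for a block selected in $I$, and $c_j=0$ for all other blocks.

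*The statistic.* On the *exceptional event* $\{\sum c_j^2<n/\log n\}$, put $T_{n,k}=Z=Z_0$. Otherwise put
$$
Z=\sum_jw_jZ_j,\qquad w_j=c_j\Big/\Big(\sum_lc_l^2\Big)^{1/2},
$$
and let $T_{n,k}$ solve
$$
T_{n,k}+U(T_{n,k})=Z. \tag{3.1}
$$
The small correction $U$ is computed from the probes in Lemma 5.2. The selections, the weights and the exceptional event are determined by the skeleton.

## 4 Examples

First let $b^2=\theta$, and let $a$ be constant. Then $S_n\le0$ exactly when a $\chi^2_n$ variable with non-centrality $a^2/\theta$ is at most $n$. The Poisson mixture representation of this law gives
$$
\mathbb P_a(S_n\le0)-\mathbb P_0(S_n\le0)\sim-\frac{a^2}{2\theta\sqrt{\pi n}}.
$$
Thus the drift enters the usual pivot at order $n^{-1/2}$.

Next, the two models simulated by Jakobsen and Sørensen (2017) have $b(x;\theta)=(\theta+x^2)^{-1/2}$ and $a(x)=\pm2x$. Both satisfy the conditions of Corollary 3.2.

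The construction in Section 3.2 is designed to attain the optimal exponent, and we make no claim about its behaviour in small samples. Conditioning alone gives a simple statistic with an explicit bound. Use consecutive main blocks of length $k\le n$, without probes or selection. Put
$$
T_n^\circ=\frac{\sum_jc(x_j/N)Z_j^\circ}{(\sum_jc^2(x_j/N))^{1/2}},\qquad Z_j^\circ=\Phi^{-1}\big(F_{k-1}(Q_j)\big),
$$
where $F_{k-1}$ is the $\chi^2_{k-1}$ distribution function.

**Proposition 4.1.** *Let Assumption 2.1 hold and let $c(0)\ne0$. If $k\to\infty$ and $k/n\to0$, then $T_n^\circ$ is an efficient pivot. If $\mu$ is continuously differentiable and $V$ in (2.1) has Lipschitz constant $M$, then the total variation distance between the law of $T_n^\circ$ and $\mathcal N(0,1)$ is at most $Mk/(2n)$.*

*Proof.* Given the skeleton, $T_n^\circ$ is exactly standard normal under $\mathbb P_*$. On a block of duration $h=k/n$, the functional $\Psi=\int V(Y_t)\,dt$ has Lipschitz constant at most $Mh^{3/2}$ in the Cameron–Martin norm. By (2.1) and Gaussian concentration, the Kullback–Leibler divergence of the Brownian bridge from the true bridge is
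$$
\log\mathbb E_*e^{-(\Psi-\mathbb E_*\Psi)}\le M^2h^3/2,
$$
where the expectations are conditional on the endpoints. There are at most $1/h$ blocks, so Pinsker's inequality gives the bound.

As $k\to\infty$, the law of the standardised $Q_j$ converges to $\mathcal N(0,1)$ together with its second moment. Its difference from its monotone transform $Z_j^\circ$ therefore tends to zero in $L^2$. Efficiency now follows as in the first paragraph of the proof of Lemma 5.3. ∎

## 5 Proofs

The following conventions apply in Lemmas 5.1, 5.2 and A.2–A.5. The numbers $k$, $\beta\in[0,k]$ and $R$ are fixed, and $n$ is large. Probabilities and expectations are taken under $\mathbb P_a$, conditionally on a skeleton outside the exceptional event.

We write $W\prec u$, or $W=O_\prec(u)$, if $\|W\|_{L^p}\le C_{p,\eta}N^\eta u$ for all $p\ge1$ and $\eta>0$. The constants must be uniform in $a\in\mathcal A(\beta,R)$, in the skeleton and in spatial location. In particular, $L\prec1$ and $\max|w_j|\prec1/N$. A quantity is *negligible* if it is $O_\prec(N^{-D})$.

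Put
$$
\varepsilon=1/(N\delta^3),\qquad e_n=(\varepsilon/N)^{2\beta+2}.
$$
Then $\delta^{J/4}\le N^{-D}$, $N^{1-D}\le e_n\le N^{-2}$, and
$$
Ne_n=n^{-2\beta-3/2}\delta^{-6(\beta+1)}\le Cn^{-2\beta-3/2+1/(5k)}. \tag{5.1}
$$
None of the statistics constructed below depends on $\beta$ or $R$.

### 5.1 Proof of the Main Theorem

Let $\lambda_p$ be the $p$th conditional cumulant of $Z$ minus the $p$th cumulant of $\mathcal N(0,1)$.

**Lemma 5.1.** *Let $p\le D+1$. From the skeleton and any $D$ groups of probes, one can compute a statistic $\hat\lambda_p$ such that*
$$
\hat\lambda_p\prec\delta^{1/2},\qquad \mathbb E\hat\lambda_p-\lambda_p\prec Ne_n.
$$
*In particular, $\lambda_p\prec\delta^{1/2}$.*

**Lemma 5.2.** *From the skeleton and the probes, one can compute a Lipschitz function $U$ with $|U|,|U'|\le\delta^{1/4}$ such that the solution of (3.1) satisfies*
$$
\sup_t|\mathbb P(T_{n,k}\le t)-\Phi(t)|\prec Ne_n.
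$$

**Lemma 5.3.** $\displaystyle\lim_{k\to\infty}\limsup_{n\to\infty}\mathbb E_*\min(1,|Z-S_n|)=0$.

**Lemma 5.4.** *Let $R>R_0(\beta)$, and let $\phi_n$ be tests. If*
$$
n^{2\beta+3/2}\sup_{a\in\mathcal A(\beta,R)\cap C^\infty}|\mathbb E_a\phi_n-\mathbb E_*\phi_n|\to0
$$
*along a subsequence, then $\mathbb E_*(\phi_nA_n)\to0$ along that subsequence.*

**Proof of Theorem 3.1.** On the exceptional event, $T_{n,k}$ is conditionally exactly standard normal. By Lemma 5.2 and (5.1), we can choose an increasing sequence $n_k\ge k^2$ such that the following hold for $n\ge n_k$.

- For each $\beta\in\{0,1/k,\dots,k\}$, the conditional Kolmogorov error of $T_{n,k}$ is at most $n^{-2\beta-3/2+1/k}$ on $\mathcal A(\beta,k)$.
- The expectation in Lemma 5.3 exceeds its limit superior by at most $1/k$, and $\delta^{1/4}\le1/k$.

Put $T_n=T_{n,k}$ for $n_k\le n<n_{k+1}$. This pivot is efficient by Lemma 5.3. For $k\ge\max(\beta,3R)$ we have $\mathcal A(\beta,R)\subseteq\mathcal A(\lfloor k\beta\rfloor/k,k)$, so the conditional error on $\mathcal A(\beta,R)$ is at most $n^{-2\beta-3/2+3/k}$. On the exceptional event, $T_n=Z_0$ is independent of the data, so efficiency forces the probability of that event to tend to zero. This proves (i).

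Part (iii) is immediate from Lemma 5.4. For an efficient pivot, (2.2) and the $L^2$ bound on $A_n$ give
$$
\mathbb E_*\big(\mathbf 1\{T_n\le t\}A_n\big)\to-\varphi(t)\,\mathbb E_*\sqrt{\mathcal B}\ne0.
$$
Hence (iii) applies to $\mathbf 1\{T_n\le t\}$. Since $a_*\in\mathcal A(\beta,R)$, the triangle inequality gives (ii). ∎

### 5.2 Proofs of Main Lemmas

**Proof of Lemma 5.1.** We use the sites $s$, functions $f_s$ and local polynomials of Appendix A. There are $O(N)$ sites.

Suppose that variables $W_s$, $s\in\mathcal J$, each depend only on the probes in a window at $s$, and that $W_s\prec u$ and $\mathbb EW_s\prec u'$. They can be split into $O(L)$ families of independent variables. The Marcinkiewicz–Zygmund inequality therefore gives
$$
\sum_{s\in\mathcal J}W_s\prec|\mathcal J|^{1/2}u+|\mathcal J|u'. \tag{5.2}
$$

At most $kN$ selected blocks start in $[s,s+1)$. By additivity of cumulants and Lemma A.3,
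$$
\lambda_p=\lambda_p^*+\sum_s\mathcal P_{p,s}(f_s)+O_\prec(N^{1-D}),
$$
where all forms in the local polynomial $\mathcal P_{p,s}$ have norm $O_\prec(N^{1-p})$. The Brownian values $\lambda_p^*$ are known. They vanish for $p\le2$ and are $O_\prec(1/N)$ otherwise.

For $p\ge2$, Lemma A.5 applies, and we put $\hat\lambda_p=\lambda_p^*+\sum_s\hat{\mathcal P}_{p,s}$. The bias is $O_\prec(Ne_n)$. Each summand has mean $O_\prec(\delta/N)$, so (5.2) gives
$$
\hat\lambda_p\prec N^{1/2}\delta\nu^{-1/2}+\delta\prec\delta^{1/2}. \tag{5.3}
$$

For $p=1$, the linear terms are too large for Lemma A.5, and we use cancellation between sites. The linear term of $\mathcal P_{1,s}$ has kernel
$$
\sum_{x_j\in[s,s+1)}w_jK^0(z-x_j;d_j)=\alpha_I\int_s^{s+1}\bar K(z-x)\,dx+O_\prec(\delta). \tag{5.4}
$$
Here $\bar K=\int_{-k}^kK^0(\cdot\,;u)\varphi_k(u)\,du$, and $\alpha_I\prec1$ is $\rho_I$ times the common weight in the strip. Indeed, the selection rule makes the left side a Riemann sum with mesh $\delta$. Lemma A.3(iii) applies outside squares of total mass $O(\delta)$, and rounding contributes $O_\prec(\delta^{-2}/N)$.

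The function $\bar K$ decays exponentially and is orthogonal to cubic polynomials. Its primitive $\int_{-\infty}^z\bar K$ therefore decays exponentially and is orthogonal to quadratics. Truncate this primitive to $[-L,L]$, and add a negligible quadratic on $[0,1]$ to restore the orthogonality. Let $K_s$ be the translate of the resulting function by $s$. Then (5.4) equals $\alpha_I(K_s-K_{s+1})+O_\prec(\delta)$.

Let $\Xi$ be the statistic of Lemma A.4 for one of the groups. By that lemma,
$$
\mathcal P_{1,s}(f_s)-\alpha_I\,\mathbb E\,\Xi(K_s-K_{s+1})=\mathcal P_s'(f_s)+O_\prec(N^{-D}),
$$
where $\mathcal P_s'$ satisfies the conditions of Lemma A.5. Put
$$
\hat\lambda_1=\sum_s\hat{\mathcal P}_s'+\sum_s\alpha_I\,\Xi(K_s-K_{s+1}),
$$
summing over those $s$ for which $[s,s+1)$ lies in the core of an admissible strip. The bias is $O_\prec(Ne_n)$, and the first sum is bounded as in (5.3).

Each $K_s$ is orthogonal to quadratics, so $\Xi(K_s)$ does not depend on the site at which it is computed. The second sum therefore telescopes to two terms in each strip. By (5.2) and Lemma A.4, it is
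$$
O_\prec\big((N/H)^{1/2}\nu^{-1/2}+1/H\big)=O_\prec(\delta^{1/2}).\qquad∎
$$

**Proof of Lemma 5.2.** We first derive an Edgeworth expansion. The selected $Z_j$ are bounded. By Lemmas A.1 and A.2, their laws converge uniformly in total variation to a fixed law with an absolutely continuous component. Hence $|\mathbb Ee^{iuZ_j}|\le\exp(-\min(u^2,1)/C)$ for all $u$. Since $\sum w_j^2=1$,
$$
|\mathbb Ee^{iuZ}|\le\exp\big(-\min(u^2,1/\max w_j^2)/C\big).
$$
This is negligible for $|u|\ge L$. For $|u|\le L$,
$$
\log\mathbb Ee^{iuZ}=-\frac{u^2}2+\sum_{p=1}^{D+1}\lambda_p\frac{(iu)^p}{p!}+O_\prec(|u|N^{-D}).
$$
Expand the exponential of the sum to order $J$, and apply Esseen's smoothing inequality on $[-N^D,N^D]$. Uniformly in $t$, this gives
$$
\mathbb P(Z\le t)=\Phi(t)+\varphi(t)\Pi(t,\lambda)+O_\prec(N^{-D}).
$$
Here $\Pi$ is a polynomial depending only on $k$, of degree at most $J$ in $\lambda=(\lambda_p)$, and $\Pi(t,0)=0$. Taylor's formula now yields, for $|x|\le\delta^{1/4}$,
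$$
\mathbb P(Z\le t+x)=\Phi(t)+\varphi(t)\{x+Q(t,x,\lambda)\}+O_\prec(N^{-D}). \tag{5.5}
$$
The polynomial $Q$ has degree at most $J$ in $\lambda$, and $Q(t,x,0)$ is divisible by $x^2$.

Form $\hat Q(t,x)$ by replacing each monomial in $\lambda$ by a product of estimators from Lemma 5.1, using disjoint groups for its factors. This requires at most $DJ$ groups. We can thus construct $J$ independent such polynomials $\hat Q_1,\dots,\hat Q_J$. Their coefficients have bias $O_\prec(Ne_n)$.

Define polynomials in $t$ by $U_0=0$, $U_1=-\hat Q_1(t,0)$, and
$$
U_{i+1}=U_i-\hat Q_{i+1}(t,U_i)+\hat Q_{i+1}(t,U_{i-1}).
$$
Every monomial of $\partial_x\hat Q_i$ contains $x$ or an estimator $\hat\lambda_p$. By induction, the coefficients of $U_i-U_{i-1}$ are $O_\prec(\delta^{i/2})$.

The polynomial $\hat Q_{i+1}$ is independent of $(U_i,U_{i-1})$. A second induction therefore gives, for $|t|\le L$,
$$
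\mathbb EU_{i+1}=-\mathbb EQ(t,U_i,\lambda)+O_\prec(Ne_n).
$$
Consequently,
$$
\mathbb E\{U_J+Q(t,U_J,\lambda)\}=\mathbb E\{Q(t,U_J,\lambda)-Q(t,U_{J-1},\lambda)\}+O_\prec(Ne_n)\prec Ne_n. \tag{5.6}
$$

If $|U_J|$ and $|U_J'|$ are at most $\delta^{1/4}$ on $[-L,L]$, put $U=U_J$ there and extend it continuously by constants. Otherwise put $U=0$. The second case has probability smaller than any power of $1/N$.

The map $t\mapsto t+U(t)$ is strictly increasing and independent of $Z$, so $\mathbb P(T_{n,k}\le t)=\mathbb P(Z\le t+U(t))$. Equations (5.5) and (5.6) prove the result for $|t|\le L$. Monotonicity extends it to all $t$. ∎

**Proof of Lemma 5.3.** Work under $\mathbb P_*$. By localisation we may assume that $c$ is bounded and uniformly continuous. Put $A_n'=(n')^{-1/2}\sum_jc(x_j/N)Z_j$, summing over all main blocks. Freezing the weights within each cycle changes $A_n$ by $o(1)$ in $L^2$. Up to such an error, $A_n-A_n'$ is thus the sum of the martingale differences
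$$
(n')^{-1/2}c(x_j/N)\Big[(2k+4)^{-1/2}\sum_{i\text{ in cycle }j}(\xi_i^2-1)-Z_j\Big].
$$
The bracket tends to zero in $L^2$ as $k\to\infty$. Hence $\lim_k\limsup_n\mathbb E_*(A_n-A_n')^2=0$. Also, $(n')^{-1}\sum_jc^2(x_j/N)\to\mathcal B$.

We next show that nearly all main blocks are selected. Let $\mathcal T$ be the local time of $Y$ at time one. Each strip involves $O(\delta^{-4})$ counts of main blocks and probes. By Lemma A.6, all the corresponding normalised errors are at most $\delta^3$, except with probability $O(\delta^{-7}N^{-1/4})=o(1)$. The proportion of strips where this fails is therefore $o_{\mathbb P}(1)$.

All the cells concerned have mass at least $\delta^2/C$. Each remaining strip with $\mathcal T(x_I/N)\ge(\log N)^{-1/2}$ is thus admissible and satisfies
$$
\rho_I\ge N\Big(\frac{\min(\mathcal T(x_I/N),k)}{k+2}-C\delta\Big).
$$
Summing over strips, the selected proportion of main blocks is at least
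$$
\int_{-k}^k\varphi_k(u)\,du\int_{-k}^k\min(\mathcal T(x),k)\,dx-o_{\mathbb P}(1).
$$
The product of the two integrals tends to one almost surely as $k\to\infty$.

It follows that $(n')^{-1}\sum_j(c_j-c(x_j/N))^2\to0$ in probability, as first $n$ and then $k$ tend to infinity. This sum is the conditional variance of $A_n'-(n')^{-1/2}\sum_jc_jZ_j$ given the skeleton, and the conditional mean is zero. In the same iterated limit, $(n')^{-1}\sum c_j^2\to\mathcal B>0$, so the probability of the exceptional event tends to zero. The lemma follows from (2.2). ∎

**Proof of Lemma 5.4.** By averaging over $Z_0$, we may assume that $\phi_n$ depends only on the observations.

*The alternatives.* Fix a compactly supported Lipschitz function $w$ and a number $q\ge1$. In this proof, constants $C$ may depend on $w$ but not on $q$. Let $\chi$ be smooth and supported in $(0,1)$, with $\int\chi^2=1$. Put $h=1/(qN)$ and
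$$
\chi_r(y)=\chi(y/h-r),\qquad w_r=w(rh/N),\qquad \Upsilon=\sum_{r\in\mathbb Z}\sigma_rw_r\chi_r,
$$
where the $\sigma_r$ are independent symmetric signs.

Let $p^\tau$ be the transition density of Lemma A.1 for $f=\tau\Upsilon$. It corresponds to the smooth drift
$$
a=a_*+b\cdot(\mu\circ F),\qquad \mu(x)=\frac{Nf'(Nx)}{2(1+f(Nx))}.
$$
The function $\mu$ is supported in a fixed compact set, and its Hölder norm of order $\beta$ is at most $C|\tau|(qn)^{\beta+1}$. Hence $a\in\mathcal A(\beta,R)$ for $\tau=\tau_n:=\tau_0(qn)^{-\beta-1}$, if $\tau_0>0$ is small enough.

*Expansion in the amplitude.* Write $\xi=y-x$ and $p^\tau=\varphi(\xi)+\tau p_1+\tau^2p_2+\cdots$. By (A.2), $p_1=\varphi(\xi)u[\Upsilon]$, where
$$
u[v](x,y)=v(y)+\frac1{\varphi(\xi)}\int_{z\notin[x\wedge y,\,x\vee y]}\varphi'(\ell)v(z)\,dz,\qquad \ell=|x-z|+|z-y|.
$$
The integral of $|\varphi'(\ell)|$ over this domain is $\varphi(\xi)$. Conservation of mass and the Cauchy–Schwarz inequality give
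$$
|u[v]|\le2\|v\|_\infty,\qquad\int\varphi(\xi)u[v]\,dy=0,\qquad\int\varphi(\xi)u[v]^2dy\le6\int\varphi(z-x)v^2(z)\,dz. \tag{5.7}
$$

For small complex $\tau$, define $p^\tau$ by the series in Lemma A.1. By (A.1) and (5.7),
$$
\int|p^\tau|\,dy\le\Big(\int\varphi(\xi)\,|1+\tau u[\Upsilon]|^2dy\Big)^{1/2}+C|\tau|^2\le1+C|\tau|^2.
$$
The function
$$
\pi(\tau)=\mathbb E_\sigma\int\phi_n\prod_{i=1}^np^\tau(y_{i-1},y_i)\,dy
$$
is therefore analytic and bounded by $C$ for $|\tau|\le n^{-1/2}$. It is even, by symmetry of the signs. Cauchy's estimates give $\pi(\tau_n)-\pi(0)=\pi_2\tau_n^2+O(n^2\tau_n^4)$.

Along the subsequence, the left side is $o(\sqrt n\,\tau_n^2)$ by hypothesis. Since $n^{3/2}\tau_n^2\to0$, we obtain
$$
\pi_2/\sqrt n\to0. \tag{5.8}
$$
Put $u_{j,r}=u[\chi_r](y_{j-1},y_j)$ and $M_r(j)=\sum_{i\le j}u_{i,r}$. Expanding the product gives $\pi_2=\mathbb E_*\{\phi_n(\Sigma_1+\Sigma_2)\}$, where
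$$
\Sigma_1=\sum_j\sum_rw_r^2M_r(j-1)u_{j,r},\qquad \Sigma_2=\sum_j\frac{\mathbb E_\sigma p_2(y_{j-1},y_j)}{\varphi(\xi_j)}.
$$

*The term $\Sigma_1$.* Let $O_r=\sum_je^{-|y_{j-1}-rh|}$. The Markov property and the bound $\varphi_t\le t^{-1/2}$ give $\mathbb E_*O_r^2\le CN^2$. By (5.7), $M_r$ is a martingale with bounded increments and predictable variation at most $ChO_r$. Rosenthal's inequality yields
$$
\mathbb E_*\max_jM_r(j)^4\le C(h^2N^2+hN)\le C/q.
$$
The terms of $\Sigma_1$ indexed by $j$ are martingale differences. Apply (5.7) with $v=\sum_rw_r^2M_r(j-1)\chi_r$. There are $O(N/h)$ indices with $w_r\ne0$, so
$$
\mathbb E_*\Sigma_1^2\le Ch\sum_{r:\,w_r\ne0}\mathbb E_*\big(O_r\max_jM_r(j)^2\big)\le Cnq^{-1/2}. \tag{5.9}
$$

*The term $\Sigma_2$.* By Lemma A.1, $p_2$ is the sum of three terms. The first is $\Upsilon(y)$ times the integral appearing in $u[\Upsilon]$. The second is $g_2$ with $(f_1,f_2)$ replaced by $(\Upsilon,-\Upsilon)$. In both terms, averaging over the signs forces two variables into the same interval of length $h$. Their averages are therefore bounded by $Ch(1+|\xi|)^3\varphi(\xi)$.

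The average of the third term is
$$
\tfrac12\int\varphi'(\ell)\,\mathrm{sgn}(x-z)\,\mathrm{sgn}(z-y)\sum_rw_r^2\chi_r^2(z)\,dz.
$$
As a function of $z$, the factor preceding the sum has total variation at most $C(1+|\xi|)\varphi(\xi)$, and its integral is $(1-\xi^2)\varphi(\xi)$. Replace each $\chi_r^2$ by its mean value one on its interval, and then replace $w_r^2$ by $w^2(x/N)$. Altogether,
$$
\frac{\mathbb E_\sigma p_2(x,y)}{\varphi(\xi)}=-\tfrac12w^2(x/N)(\xi^2-1)+O\big(N^{-1}(1+|\xi|)^3\big).
$$
Since $\int p_2\,dy=0$, the remainders are martingale differences. Thus $\Sigma_2=-\sqrt{n/2}\,A_n(w^2)+O(1)$ in $L^2$.

*Conclusion.* Along the subsequence, (5.8) and (5.9) give $\limsup|\mathbb E_*\{\phi_nA_n(w^2)\}|\le Cq^{-1/4}$. As $q$ is arbitrary, the limit is zero. Every compactly supported Lipschitz function $v$ is a difference of two squares of such functions, so $\mathbb E_*\{\phi_nA_n(v)\}\to0$. Finally,
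$$
\mathbb E_*A_n(c-v)^2\to\int_0^1\mathbb E_*(c-v)^2(Y_t)\,dt,
$$
and the right side can be made arbitrarily small by the choice of $v$. ∎

## Appendix A. Auxiliary Results

**Lemma A.1.** *Let $f$ be Lipschitz and compactly supported, with $\|f\|_\infty$ below a small absolute constant. Put $m=1+f$, $f_1=f$ and $f_2=1/m-1$. The diffusion with generator $(2m)^{-1}\partial(m\partial)$ has transition density $m(y)g(x,y)$ at time one, where $g=\sum_{r\ge0}g_r$, $g_0=\varphi(y-x)$, and*
$$
g_r(x,y)=\sum_{\iota\in\{1,2\}^r}\int\varsigma_\iota\,\varphi^{(r)}(\ell)\prod_{i=1}^rf_{\iota_i}(z_i)\,dz,\qquad |g_r|\le C(C\|f\|_\infty)^re^{-|x-y|/C}. \tag{A.1}
$$
*Here $\ell=|x-z_1|+|z_1-z_2|+\dots+|z_r-y|$, and $\varsigma_\iota=\pm2^{-r}$ depends only on $\iota$ and the signs of these differences. In particular,*
$$
g_1(x,y)=\tfrac12\int\varphi'(\ell)\big[f_1(z)+\mathrm{sgn}(x-z)\,\mathrm{sgn}(z-y)f_2(z)\big]dz. \tag{A.2}
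$$
*The bound in (A.1) also holds for complex $f$.*

*Proof.* Let $\lambda$ lie on the contour $\{1+te^{\pm3\pi i/4}:t\ge0\}$, and put $\kappa=\sqrt{2\lambda}$. On this contour, $\mathrm{Re}\,\kappa\ge(1+|\kappa|)/C$. Let $u(x)$ be the resolvent kernel at $(x,y)$ with respect to $m(y)\,dy$. It satisfies $(mu')'=\kappa^2mu-2\delta_y$, with $\delta_y$ the Dirac mass. Hence $\mathbf u=(u,mu'/\kappa)^\top$ solves
$$
\mathbf u=-\frac2\kappa E(\cdot-y)\binom01+\kappa E*\Big[\begin{pmatrix}0&f_2\\f_1&0\end{pmatrix}\mathbf u\Big],\qquad
E(x)=\frac{e^{-\kappa|x|}}2\begin{pmatrix}\mathrm{sgn}\,x&-1\\-1&\mathrm{sgn}\,x\end{pmatrix}.
$$
In the supremum norm with weight $e^{\mathrm{Re}\,\kappa|x-y|/2}$, the integral operator has norm at most $C\|f\|_\infty$. The Neumann series therefore converges. The $r$th term of $u$ is a sum of integrals with kernels $\pm2^{-r}\kappa^{r-1}e^{-\kappa\ell}$.

The generator is self-adjoint and non-positive in $L^2(m)$, so $g$ is obtained by integrating $u$ against $e^\lambda/(2\pi i)$ along the contour. This operation sends $\kappa^{r-1}e^{-\kappa\ell}$ to $(-1)^r\varphi^{(r)}(\ell)$, which gives the formulae. The weighted norm estimate gives the bound. ∎

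A *site* is an integer $s$ in the closure of the core of an admissible strip. A *window* at $s$ is an interval $[s-CL,s+CL]$, with $C$ depending only on $k$. Windows will be enlarged a bounded number of times. For large $n$, they remain inside the strip and inside $[s-L^2+1,s+L^2-1]$.

Fix a smooth even function $\gamma$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k+1$. Let $P$ denote convolution with $\gamma_\varepsilon=\varepsilon^{-1}\gamma(\cdot/\varepsilon)$.

Bridges do not determine the drift. The next lemma chooses, near each site, a convenient diffusion with nearly the same bridges.

**Lemma A.2.** *For each site $s$ there is a compactly supported Lipschitz function $f=f_s$, depending on $a$, with the following properties.*

*(i) $\|f\|_\infty+\|f'\|_\infty\prec1/N$, and $f$ is orthogonal to quadratics on $[s,s+1]$.*

*(ii) $|f-Pf|\prec(\varepsilon/N)^{\beta+1}$ on every window at $s$.*

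*(iii) Consider a block with endpoints in a window at $s$, at most $k$ apart. Its conditional law differs negligibly, in total variation, from the corresponding bridge of the diffusion in Lemma A.1.*

*Proof.* The function $\mu$ is bounded in Hölder norm of order $\beta$ on $[-k-1,k+1]$, uniformly in $a$. Put $m_0(y)=\exp(2\int_s^y\mu_N)$. For $\sigma\in\mathbb R^3$, solve
$$
(m_0h')'=\sigma_2m_0h,\qquad h(s)=1+\sigma_0,\qquad h'(s)=\sigma_1.
$$
On $[s,s+1]$,
$$
m_0h^2-1=(m_0-1)+2\sigma_0+2\sigma_1(y-s)+\sigma_2(y-s)^2+O\big(|\sigma|(|\sigma|+N^{-1})\big),
$$
and the remainder has $\sigma$-derivative $O(|\sigma|+N^{-1})$. By the contraction principle, there is a $\sigma=O(1/N)$ for which the projection of this function on the quadratics vanishes. Since $m_0-1$ is within $O(N^{-1-\min(\beta,1)})$ of an affine function on $[s,s+1]$, we also have $\sigma_2=O(N^{-1-\min(\beta,1)})$.

For $|y-s|\le2L^2$, Gronwall's inequality gives $h-1\prec1/N$ and $h'\prec1/N$. Let $f$ be $m_0h^2-1$ times a smooth cut-off that equals one for $|y-s|\le L^2$ and zero for $|y-s|\ge2L^2$. This proves (i).

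For (ii), it suffices that the Hölder seminorm of order $\beta+1$ of $m_0h^2$ is $O_\prec(N^{-\beta-1})$. If $\beta<1$, this follows from
$$
(m_0h^2)'=2m_0(\mu_Nh^2+hh'),\qquad h''=\sigma_2h-2\mu_Nh'\prec N^{-\beta-1}.
$$
If $\beta\ge1$, then $N\sigma_1$ and $N^2\sigma_2$ are bounded. The function $x\mapsto h(s+Nx)$ then solves a linear equation with bounded initial data and coefficients bounded in Hölder norm of order $\beta$. Thus $(m_0h^2)(s+Nx)$ is bounded in Hölder norm of order $\beta+1$ on $[-1,1]$. Rescaling gives the claim.

On $\mathcal W=[s-L^2,s+L^2]$, the new diffusion is the $h$-transform of the original one. Their transition densities, killed on leaving $\mathcal W$, differ by the factor $e^{-\sigma_2t/2}h(y)/h(x)$. Their bridges therefore agree conditionally on staying in $\mathcal W$.

It remains to bound the probability that either bridge, from $x$ to $x'$, leaves $\mathcal W$. Both drifts are bounded by one on $\mathcal W$, so the unconditioned exit probability is at most $Ce^{-L^4/C}$. We use the standard Gaussian estimates for diffusions with bounded drift, killed outside a fixed interval (Aronson, 1968). The lower estimate shows that the transition density from $x$ to $x'$ over the block is at least $1/C$.

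The transition density from $\partial\mathcal W$ to $x'$ is at most $C$ at all times up to $k$. To see this, decompose the path at its successive visits to $x'\pm1$ separated by exits from $(x'-2,x'+2)$. Each piece contributes a bounded killed density, and the expected number of pieces is bounded. The strong Markov property at the exit time from $\mathcal W$ now proves (iii). ∎

A *form* of degree $r$ at $s$ is an $r$-linear functional $\Lambda$ of bounded functions on a window. It must be determined by the skeleton and satisfy
$$
|\Lambda(u_1,\dots,u_r)|\le\|\Lambda\|\min_i\Big(\|u_i\|_1\prod_{l\ne i}\|u_l\|_\infty\Big), \tag{A.3}
$$
where $\|\Lambda\|$ denotes the least such constant. A *local polynomial* is a sum of terms $\Lambda(f,\dots,f)$ with $r\ge1$, whose number and degrees are bounded in terms of $k$. We use three elementary facts.

- An integral $\int K(z)\prod_if(z_i)^{p_i}dz$ over a window comes from a form of norm $O_\prec(\|K\|_\infty)$.
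- Applying $P$ to an argument multiplies the norm by at most $\|\gamma\|_1$.
- A form $\Gamma$ of degree $r+1$ defines a bounded function $\Gamma^\sharp(u_1,\dots,u_r)$ by $\langle K,\Gamma^\sharp(u_1,\dots,u_r)\rangle=\Gamma(K,u_1,\dots,u_r)$. Substituting it for an argument of $\Lambda$ gives a form of norm at most $\|\Lambda\|\|\Gamma\|$.

The last fact follows by applying (A.3) to bound both the supremum norm and the $L^1$ norm of $\Gamma^\sharp$.

**Lemma A.3.** *Let $f=f_s$. The following expansions hold up to negligible errors.*

*(i) Let $j$ be a selected main block with $x_j\in[s,s+1)$. Each cumulant of $Z_j$ of order at most $D+1$ is its Brownian value plus a local polynomial with norms $O_\prec(1)$. The linear term of $\mathbb EZ_j$ has kernel $K^0(z-x_j;d_j)$, where $|K^0(z;d)|\le Ce^{-|z|/C}$ and $K^0(\cdot\,;d)$ is orthogonal to cubic polynomials.*

*(ii) In total variation, the midpoint of a retained probe in a window has density*
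$$
(1+f(y))\Big(q^0(y)+\sum\int K(y,z)\prod_if(z_i)^{p_i}dz\Big).
$$
*Here $q^0$ is the Brownian bridge density, and the sum is finite, with degrees between $1$ and $D$. The kernels are determined by the endpoints, are bounded, and decay exponentially away from the endpoints.*

*(iii) If the endpoints are moved by $O(\delta)$, then $q^0$ changes by $O(\delta)$. So do the linear kernels in (i) and (ii), except where $z$ is within $O(\delta)$ of an endpoint.*

*Proof.* By Lemma A.2(iii), the interior observations of a block of length $r$ may be taken to have density proportional to
$$
\prod_{i=1}^{r-1}(1+f(y_i))\prod_{i=1}^rg(y_{i-1},y_i).
$$
Insert (A.1) and $f_2=\sum_{p\ge1}(-f)^p$. Expand the reciprocal of the normalising constant about its Brownian value, which is bounded away from zero. Terms of degree above $D$ are negligible. So is the effect of restricting integrals to a window. Since cumulants are polynomials in moments, this gives the expansions and the kernel bounds.

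The kernel in (A.2) is Lipschitz in an endpoint except where that endpoint crosses $z$. Also, $Z_j$ is a Lipschitz function of the observations. This proves (iii).

For smooth compactly supported $f$, the potential in (2.1) is $(\sqrt m)''/(2\sqrt m)$, with linear term $f''/4$. The linear term of the bridge expectation of a statistic $W$ is therefore
$$
-\tfrac14\,\mathrm{Cov}_*\Big(W,\int f''(y_t)\,dt\Big). \tag{A.4}
$$
By dominated convergence, this identity extends to polynomials $f$. If $f$ is cubic, the integral in (A.4) is a constant plus an odd functional of the centred bridge. Since $Z_j$ is an even functional, the covariance vanishes. ∎

**Lemma A.4.** *Fix a site $s$, a window and a group. There is a statistic $\Xi(K)$, linear in bounded functions $K$ on the window and based on the probes of that group in a larger window, such that*
$$
\Xi(K)-\mathbb E\,\Xi(K)\prec\nu^{-1/2}\|K\|_2+\nu^{-1}\|K\|_\infty, \tag{A.5}
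$$
$$
\mathbb E\,\Xi(K)=\langle K,f_s\rangle+\sum_{r=1}^D\Gamma_r(K,f_s,\dots,f_s)+O_\prec(N^{-D}\|K\|_\infty). \tag{A.6}
$$
*The $\Gamma_r$ are forms, with $\|\Gamma_1\|\prec\delta$ and $\|\Gamma_r\|\prec1$. If $K$ is orthogonal to quadratics, then $\Xi(K)$ does not depend on $s$.*

*Proof.* Subtract from $K$ the quadratic on $[s,s+1]$, extended by zero, that makes the result orthogonal to all quadratics. By Lemma A.2(i), this does not change $\langle K,f_s\rangle$. The subtracted function has supremum norm $O_\prec(\|K\|_1)$. We may therefore assume that $K$ is orthogonal to quadratics. It then has compactly supported second and third primitives $K^{[2]}$ and $K^{[3]}$.

*The statistic.* Write $\tilde v(\omega)=\int v(z)e^{i\omega z}dz$, and define
$$
\Psi_0(\omega)=\int_0^2e^{-\omega^2t(2-t)/4}dt,\qquad
\Psi_1(\omega)=\int_0^2\frac{\min(t,2-t)}2e^{-\omega^2t(2-t)/4}dt.
$$
These functions are entire and are positive on $\mathbb R$. By Watson's lemma, as $|\omega|\to\infty$ in a horizontal strip,
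$$
\Psi_0=4\omega^{-2}+8\omega^{-4}+O(|\omega|^{-6}),\qquad \Psi_1\sim4\omega^{-4}.
$$
Hence
$$
\tilde\psi_0=\omega^2-2-4/\Psi_0,\qquad \tilde\psi_1=4e^{-\omega^2/4}/\Psi_1
$$
are analytic and $O((1+|\omega|)^{-2})$ in some strip about $\mathbb R$. Their inverse transforms $\psi_0$ and $\psi_1$ are bounded and decay exponentially. Put
$$
u=K+2K^{[2]}+\psi_0*K^{[2]},\qquad v=\psi_1*K^{[3]}.
$$
The functions $u-K$, $v$ and $v'$ have supremum norm $O_\prec(\|K\|_1)$.

In defining the statistic, truncate $\psi_0$ and $\psi_1$ to $[-L,L]$. For a retained probe $l$ of the group, with initial point $x_l$ and midpoint $\zeta_l$, put
$$
W_l=\{u(\zeta_l)+v(x_l)(\zeta_l-x_l)\}\mathbf 1\{|\zeta_l-x_l|\le L\},\qquad
\Xi(K)=\frac1\nu\sum_l(W_l-\mathbb E_*W_l).
$$
Only $O(L\nu)$ probes contribute. Their midpoints have bounded densities, up to negligible errors, so Rosenthal's inequality gives (A.5). Lemma A.3(ii) expands $\mathbb E\,\Xi(K)$ in forms of norm $O_\prec(1)$. It remains to identify the term that is linear in $f$.

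*The linear term.* Each interval of the $\delta$-grid contains the initial points of exactly $\delta\nu$ retained probes, with displacements in $[0,\delta)$. By Lemma A.3(iii), we may replace $\nu^{-1}\sum_l$ by an integral over $x$ of bridges from $x$ to $x$. The error is a bilinear form in $(K,f)$ of norm $O_\prec(\delta)$. Indeed, for each $z$, the exceptional probes have total weight $O(\delta)$. Removing the truncations contributes a form of negligible norm.

Let $B$ be a Brownian bridge from $0$ to $0$ on $[0,2]$. For smooth $f$, (A.4) shows that the resulting linear term is
$$
-\frac14\int\mathrm{Cov}\Big(u(x+B_1)+v(x)B_1,\ \int_0^2f''(x+B_t)\,dt\Big)dx. \tag{A.7}
$$
We have $\mathbb Ee^{-i\omega B_1}=e^{-\omega^2/4}$, and
$$
\int_0^2\mathbb Ee^{i\omega B_t}dt=\int_0^2\mathbb Ee^{i\omega(B_t-B_1)}dt=\Psi_0,\qquad
\int_0^2\mathbb E(B_1e^{i\omega B_t})\,dt=i\omega\Psi_1.
$$
For $f(z)=e^{i\omega z}$, the expression (A.7) therefore equals
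$$
\frac{\omega^2}4\Big[\tilde u\,\Psi_0\,(1-e^{-\omega^2/4})+i\omega\tilde v\,\Psi_1\Big].
$$
Since $\tilde K=-\omega^2\tilde K^{[2]}=i\omega^3\tilde K^{[3]}$, this is $\tilde K(1-e^{-\omega^2/4})+\tilde Ke^{-\omega^2/4}=\tilde K$. By Fourier inversion, (A.7) equals $\langle K,f\rangle$ for smooth compactly supported $f$. Continuity in $L^1$ extends the identity for the linear term to all bounded $f$ on a window. This proves (A.6). ∎

**Lemma A.5.** *Let $\mathcal P$ be a local polynomial at $s$ whose linear terms have norm $O_\prec(\delta)$ and whose other terms have norm $O_\prec(1)$. From the probes of any $D$ groups in a window at $s$, one can compute $\hat{\mathcal P}$ such that*
$$
\hat{\mathcal P}\prec\delta\nu^{-1/2},\qquad \mathbb E\hat{\mathcal P}-\mathcal P(f_s)\prec e_n.
$$

*Proof.* Write $f=f_s$. Terms of degree above $D$ are negligible and are discarded throughout. Let $\Xi_1,\dots,\Xi_D$ be the independent statistics given by Lemma A.4 for the $D$ groups. Put $\hat f_i(z)=\Xi_i(\gamma_\varepsilon(z-\cdot))$.

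Since $(\nu\varepsilon)^{-1/2}\prec\delta$, Lemma A.4 gives $\hat f_i(z)\prec\delta$. The derivative of $\hat f_i$ is bounded by a fixed power of $N$. Taking a maximum over a grid of polynomial size therefore gives $\|\hat f_i\|_\infty\prec\delta$ on the window.

For a form $\Lambda$ of degree $r\le D$, let $K_i$ be the bounded kernel of the functional $u\mapsto\Lambda(\hat f_1,\dots,u,\dots,\hat f_r)$, with $u$ in position $i$. It is independent of $\Xi_i$, and $\|K_i\|_\infty\prec\|\Lambda\|\delta^{r-1}$. The midpoints have densities, so the choice of a measurable version of $K_i$ is immaterial. Define
$$
\hat\Lambda=\sum_{i=1}^r\Xi_i(K_i)-(r-1)\Lambda(\hat f_1,\dots,\hat f_r).
$$
Since $\Lambda(\hat f_1,\dots,\hat f_r)=\Xi_1(PK_1)$, Lemma A.4, applied conditionally on the other groups, gives
$$
\hat\Lambda\prec\|\Lambda\|\,\delta^{r-1}\nu^{-1/2}. \tag{A.8}
$$

Put $\bar f_i=f+\sum_p\Gamma_{i,p}^\sharp(f,\dots,f)$, using the forms in (A.6) for group $i$. By independence,
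$$
\mathbb E\hat\Lambda=\Lambda^P(\bar f_1,\dots,\bar f_r)+O_\prec(\|\Lambda\|N^{1-D}),
$$
where
$$
\Lambda^P(u_1,\dots,u_r)=\sum_{i=1}^r\Lambda(Pu_1,\dots,u_i,\dots,Pu_r)-(r-1)\Lambda(Pu_1,\dots,Pu_r).
$$
Expand $\Lambda(f,\dots,f)$ using $f=Pf+(f-Pf)$. The terms with at most one factor $f-Pf$ sum to $\Lambda^P(f,\dots,f)$. By Lemma A.2(ii), the other terms are $O_\prec(\|\Lambda\|e_n)$. Substituting the expressions for $\bar f_i$ therefore gives
$$
\Lambda(f,\dots,f)=\mathbb E\hat\Lambda+\mathcal R(f)+O_\prec(\|\Lambda\|e_n). \tag{A.9}
$$
Here $\mathcal R$ is a known local polynomial. Each of its terms either has degree $r$ and norm $O_\prec(\delta\|\Lambda\|)$, or has higher degree and norm $O_\prec(\|\Lambda\|)$.

Apply (A.9) to every term of $\mathcal P$, then to every term of the resulting remainders, and so on. A term of degree $r$ has value $O_\prec(\|\Lambda\|N^{-r})$, and each round improves this bound by a factor $\delta$ or $1/N$. After $J$ rounds, all remainders are negligible.

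Let $\hat{\mathcal P}$ be the sum of all the estimators $\hat\Lambda$ produced. Their number is bounded, so the bias is $O_\prec(e_n)$. Every linear form encountered has norm $O_\prec(\delta)$, and every other form has norm $O_\prec(1)$. Hence (A.8) gives $\hat{\mathcal P}\prec\delta\nu^{-1/2}$. ∎

**Lemma A.6.** *Work under $\mathbb P_*$, and let $\mathcal T$ be the local time of $Y$ at time one. Fix integers $1\le r\le q$ and $t_0\ge0$, and let $t_j=t_0+jq$ range over $[0,n-r]$. Let $I_1$ be an interval of length at most one in a strip $I$, and let $I_2$ be any interval. Then*
$$
\mathbb E_*\Big|\frac1N\#\{j:y_{t_j}\in I_1,\ y_{t_j+r}-y_{t_j}\in I_2\}-\frac{\mathcal T(x_I/N)}q\,|I_1|\int_{I_2}\varphi_r\Big|\le CN^{-1/4}.
$$

*Proof.* Let $\mathbf 1_j$ be the indicators being counted, and put $\sigma=\lceil N^{1/2}\rceil$. We may omit the $O(\sigma)$ terms near the ends of the time interval. The conditional expectation of $\mathbf 1_j$, given the path up to time $t_j-\sigma$, is $h(y_{t_j-\sigma})$, where
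$$
h=\Big(\int_{I_2}\varphi_r\Big)\,\mathbf 1_{I_1}*\varphi_\sigma.
$$
The differences $\mathbf 1_j-h(y_{t_j-\sigma})$ are uncorrelated at time lags exceeding $\sigma+r$. Their sum thus has second moment at most $C\sigma\sum_j\mathbb E_*\mathbf 1_j\le C\sigma N$.

For $t\le t'\le t+q$,
$$
\mathbb E_*|h(y_{t'})-h(y_t)|\le Ct^{-1/2}\|h'\|_1\le C(t\sigma)^{-1/2}.
$$
Up to an error $O(N^{3/4})$ in $L^1$, the count is therefore
$$
\frac1q\int_0^nh(y_t)\,dt=\frac Nq\int h(z)\,\mathcal T(z/N)\,dz.
$$
Finally, Brownian local time satisfies $\mathbb E_*|\mathcal T(x)-\mathcal T(x')|\le C|x-x'|^{1/2}$, and
$$
\int h(z)|z-x_I|^{1/2}dz\le C(H+\sqrt\sigma)^{1/2}\le CN^{1/8}.
$$
These two bounds allow $\mathcal T(z/N)$ to be replaced by $\mathcal T(x_I/N)$. ∎
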